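# Summability of proximal residuals for mixed equilibrium problems without solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

If a monotone mixed equilibrium problem has a solution, the residuals of the relaxed proximal algorithm are square summable. We determine what remains true when the problem is only known to have an $\varepsilon$-solution for some $\varepsilon\ge0$. The proximal parameter is fixed and the averaging weights are bounded away from $1$. The $p$th powers of the residuals are summable for all such problems exactly when $p>2$ in dimensions one and two, when $p\ge4$ in every finite dimension greater than two, and when $p>4$ in infinite dimension. More generally, in finite dimension, iterates of growth $O(n^\beta)$ with $0<\beta<1$ have residuals in $\ell^{2/(1-\beta)}$, and this exponent is optimal from dimension three on.

**MSC:** 47H05; 47H09; 47J25; 90C33

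**Keywords:** mixed equilibrium problem; proximal algorithm; approximate solution; asymptotic regularity

## 1 Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:K\times K\to\mathbb R$ and $\varphi:K\to\mathbb R\cup\{+\infty\}$ be given. For $\varepsilon\ge0$, an *$\varepsilon$-solution* of the *mixed equilibrium problem* (MEP) is a point $z\in K$ with $\varphi(z)<\infty$ and

$$F(z,y)+\varphi(y)-\varphi(z)\ge-\varepsilon,\qquad\forall y\in K.\tag{1.1}$$

The solutions are the $0$-solutions. We say that the problem has *finite gap* if it has an $\varepsilon$-solution for some $\varepsilon$, and that it is *approximately solvable* if it has one for every $\varepsilon>0$.

When $F\equiv0$, either property means that $\varphi$ is bounded below. A monotone complementarity problem has finite gap whenever it is feasible, although it need not then have a solution [2]. A convex program with a feasible point and a finite dual value gives a saddle problem with finite gap, whether or not it has Lagrange multipliers.

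For solvable problems, square summability of the proximal steps goes back to Rockafellar [3] and Brézis and Lions [4], and the exact worst-case rate, of order $n^{-1/2}$, was found by Gu and Yang [5]. Song and Zhang [1, Theorems 4.1 and 5.6] proved square summability for the relaxed algorithm applied to a solvable MEP, as a conclusion separate from weak convergence. Without solvability, the steps are known to converge to the minimal displacement vector [6, 7], and Park and Ryu [8] estimated this convergence by comparison with exact or approximate minimizers of the displacement.

For $F\equiv0$, the square summability in [1] needs no solution. A lower bound for $\varphi$ suffices, by the descent inequality for the Moreau envelope. Our objective is to find the counterpart of this fact for a general bifunction. We use the hypotheses of [1].

**Condition 1.1** The function $\varphi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in K$:

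- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The method is Algorithm 2 of [1] with a constant proximal parameter.

**Algorithm 1** Fix $r>0$, $\lambda\in(0,1]$ and $\{\alpha_n\}\subset[0,1-\lambda]$. From $x_0$, compute $u_n\in K$ and $x_{n+1}$ by

$$\begin{cases}F(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n.\end{cases}\tag{1.2}$$

The *residual* is $\delta_n=\|u_n-x_n\|$. We will show that the answer depends on the dimension:

| $\dim H$ | exponents $p$ such that $\sum\delta_n^p<\infty$ for every problem with finite gap |
|---|---|
| $1$ or $2$ | $p>2$ |
| $3,4,5,\dots$ | $p\ge4$ |
| infinite | $p>4$ |

The bound $\delta_n=O(n^{-1/4})$ behind the last row is elementary and is of the type found in [8]. The main results are the endpoint $p=4$ in finite dimension, the failure of every smaller exponent already in $\mathbb R^3$, and the exceptional behavior of the plane. To our knowledge these are new.

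Section 2 collects some lemmas. Section 3 proves the upper bounds in terms of the growth of the iterates, and Section 4 proves their optimality. The table and two applications are deduced in Section 5.

## 2 Preliminaries and basic results

Condition 1.1 and the parameter assumptions of Algorithm 1 are in force from now on. We put $\lambda_n=1-\alpha_n\in[\lambda,1]$ and allow initial points anywhere in $H$.

**Lemma 2.1** ([1, Lemma 2.2]) *For $R>0$ and $x\in H$, exactly one point $u=T_Rx$ of $K$ satisfies*
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1R\langle y-u,u-x\rangle\ge0,\qquad\forall y\in K.$$
*The fixed points of $T_R$ are the solutions of the MEP.*

For $u\in K$ with $\varphi(u)<\infty$, let $Au$ be the set of $v\in H$ such that $F(u,y)+\varphi(y)-\varphi(u)\ge\langle v,y-u\rangle$ for all $y\in K$. By (A2), $A$ is monotone, and

$$u=T_Rx\iff (x-u)/R\in Au.\tag{2.1}$$

Hence $T_r$ and $B=I-T_r$ are firmly nonexpansive. In this notation $x_{n+1}=x_n-\lambda_nBx_n$ and $\delta_n=\|Bx_n\|$.

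**Lemma 2.2** *Let $\{x_n\}$ and $\{y_n\}$ be generated with the same parameters. Then:*

1. $\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2-\lambda\|Bx_n-By_n\|^2$;
2. $\delta_{n+1}\le\delta_n$;
3. $\|x_{n+1}-y\|\le\|x_n-y\|+\|By\|$ *for every $y\in H$;*
4. $\|BT_Rx\|\le(r/R)\|x-T_Rx\|$ *for every $x\in H$ and $R>0$.*

*Proof* Expanding the square and using the firm nonexpansiveness of $B$ gives (1). In particular $I-\lambda_nB$ is nonexpansive, which gives (3).

For $w=Bx_{n+1}-Bx_n$ we have $\|w\|^2\le-\lambda_n\langle w,Bx_n\rangle$. Thus $\delta_{n+1}^2\le\delta_n^2-(2/\lambda_n-1)\|w\|^2$, which gives (2).

Finally, let $u=T_Rx$ and $v=(x-u)/R$. Then $u=T_r(u+rv)$ by (2.1), so $\|u-T_ru\|\le r\|v\|$. □

By (2), if $\sum\delta_n^p<\infty$, then $n\delta_n^p\to0$. By (1), a solvable problem has $\sum\delta_n^2<\infty$.

For integers $m\ge0$ and $h\ge1$, set
$$\omega(m,h)=\max_{0\le j\le h}\|x_{m+j}-x_m\|,\qquad D(m,h)=\|x_m-T_{rh}x_m\|.$$
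The next lemma is a version of the familiar comparison between orbits and resolvents; cf. [9, 10].

**Lemma 2.3** $\ \frac13\,\omega(m,h)\le D(m,h)\le\frac3\lambda\,\omega(m,h)$.

*Proof* Write $\omega$ and $D$ for the two quantities, and let $y=T_{rh}x_m$. Lemma 2.2(3),(4) gives $\|x_{m+j}-y\|\le D+jD/h$. This proves the first inequality.

For $m\le n<m+h$, the identity $u_n=\lambda_n^{-1}x_{n+1}-(\lambda_n^{-1}-1)x_n$ gives $\|u_n-x_m\|\le2\omega/\lambda$. We may assume that $D>2\omega/\lambda$. By (2.1) and monotonicity,
$$\langle Bx_n,u_n-y\rangle\ge\tfrac1h\langle x_m-y,u_n-y\rangle\ge\tfrac1hD(D-2\omega/\lambda).$$
Also $\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\lambda_n\langle Bx_n,u_n-y\rangle$. Summing over $n$, we obtain
$$2\lambda D(D-2\omega/\lambda)\le D^2-\|x_{m+h}-y\|^2\le2D\omega.$$
Hence $D\le3\omega/\lambda$. □

**Lemma 2.4** *If $z$ is an $\varepsilon$-solution, then $D(0,h)\le\|x_0-z\|+\sqrt{rh\varepsilon}$. In particular, finite gap implies $\|x_n\|=O(\sqrt n)$.*

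*Proof* Let $v\in Au$. Adding (1.1) at $y=u$ to the definition of $Au$ at $y=z$, and using (A2), we get $\langle v,u-z\rangle\ge-\varepsilon$. For $u=T_{rh}x_0$ and $D=D(0,h)$, this yields $D^2\le D\|x_0-z\|+rh\varepsilon$. The last assertion follows from Lemma 2.3. □

## 3 Summability of the residuals of Algorithm 1

We begin with the estimate that holds in every Hilbert space.

**Theorem 3.1** *For all integers $m\ge0$ and $h\ge1$,*
$$\delta_{m+h^2}\le\frac{2D(m,h)}{\lambda h}\le\frac{6\,\omega(m,h)}{\lambda^2h}.\tag{3.1}$$
*In particular, if $\|x_n\|=O(n^\beta)$ with $0<\beta<1$, then $\delta_n=O(n^{-(1-\beta)/2})$.*

*Proof* Let $D=D(m,h)$, and start a second sequence at index $m$ from $y_m=T_{rh}x_m$. By Lemma 2.2(2),(4), $\|By_n\|\le D/h$ for all $n\ge m$. By Lemma 2.2(1), some $n\in[m,m+h^2)$ satisfies $\|Bx_n-By_n\|\le D/(\sqrt\lambda\,h)$. Now apply Lemma 2.2(2) and Lemma 2.3. □

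This rate is just too slow to place $\{\delta_n\}$ in $\ell^{2/(1-\beta)}$. In finite dimension, however, it can be nearly attained only on a few scales.

**Theorem 3.2** *Let $H=\mathbb R^d$, and assume that $\|x_n\|=O(n^\beta)$ with $0<\beta<1$. Then $\delta_n=o(n^{-(1-\beta)/2})$, and*
$$\sum_{n\ge1}\frac1n\big(n^{(1-\beta)/2}\delta_n\big)^s<\infty\qquad\text{for every }s>0.\tag{3.2}$$
*In particular, $\sum_n\delta_n^{2/(1-\beta)}<\infty$.*

*Proof* After a translation, $x_0=0$. By Lemma 2.3, there is $c>0$ with $D(0,\rho)\le c\rho^\beta$ for all integers $\rho\ge1$. Run the algorithm from $T_{r\rho}x_0$ and apply Lemma 2.2. It follows that for every $n$ and every integer $\rho\ge1$ there is a point $y$ with

$$\|y-x_n\|\le c\rho^\beta,\qquad\|By\|\le c\rho^{\beta-1}.\tag{3.3}$$

Together with Lemma 2.2(3), this gives

$$\omega(m,h)\le3ch^\beta\quad\text{for all }m,h,\qquad\|x_n\|\le3cn^\beta.\tag{3.4}$$

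Below, $C$ denotes constants that depend only on $c,\lambda,\beta,d$. Put $b_j=h^{1-\beta}\delta_{2h^2}$, where $h=2^j$. We will prove that, for all small $\varepsilon>0$,

$$\#\{j:b_j\ge\varepsilon\}\le C\log^2(1/\varepsilon).\tag{3.5}$$

This implies $b_j\to0$ and $\sum_jb_j^s<\infty$ for every $s>0$. Since $n^{(1-\beta)/2}\delta_n\le3b_j$ for $2\cdot4^j\le n<2\cdot4^{j+1}$, the theorem follows.

Step 1. *Most scales are regular.* Let $\Lambda$ be the least power of $2$ with $\Lambda\ge\varepsilon^{-3}$. Fix an integer $\kappa\ge(1+\beta)/(1-\beta)$, and set
$$M_k=\Lambda^{\kappa^k}\quad(0\le k\le d),\qquad\theta=M_d^{-2}.$$
Let $P=2^q$ be the least power of $2$ with $P^\beta\ge\theta^{-2}$ and $P^{1-\beta}\ge\theta^{-1}$. Then $P\ge M_d$, and both $q$ and $\log(1/\theta)$ are at most $C\log(1/\varepsilon)$.

For integers $\rho\ge1$, define
$$\Gamma_\rho=\big\{y/L:\ \|By\|\le c\rho^{\beta-1},\ L\ge\max(\|y\|,\rho^\beta)\big\}\cup\{v:\|v\|\le\theta\},$$
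$$V(\rho)=\sup\{|\det(v_1,\dots,v_d)|:v_1,\dots,v_d\in\Gamma_\rho\}.$$
The sets $\Gamma_\rho$ lie in the unit ball and decrease as $\rho$ grows. Thus $V$ is nonincreasing and $\theta^d\le V\le1$.

Call $j$ *regular* if $j\ge q$ and $V(2^{j+q})>\frac12V(2^{j-q})$. Each residue class modulo $2q$ contains at most $d\log_2(1/\theta)$ irregular indices $j\ge q$. Hence at most $C\log^2(1/\varepsilon)$ indices are irregular.

To prove (3.5), suppose that $j$ is regular and $b_j\ge\varepsilon$, and write $h=2^j$. We will reach a contradiction when $\varepsilon$ is small.

Step 2. *Every window of length $h$ contains a large displacement.* For $0\le i<M_d$ we have $ih\le h^2$, so $\delta_{ih+h^2}\ge\varepsilon h^{\beta-1}$. By (3.1) and (3.4), there is $m_i\in[ih,(i+1)h]$ such that $w_i=x_{m_i}-x_{ih}$ satisfies

$$\tfrac16\lambda^2\varepsilon h^\beta\le\|w_i\|\le3ch^\beta.\tag{3.6}$$

Step 3. *The iterates are almost monotone in the directions of $\Gamma_{hP}$.* We claim that

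$$\langle x_n-x_m,v\rangle\ge-C\theta h^\beta\tag{3.7}$$

whenever $v\in\Gamma_{hP}$, $0\le m\le n\le hM_d$ and $n-m\le h$.

If $\|v\|\le\theta$, this follows from (3.4). Otherwise $v=y/L$ as in the definition of $\Gamma_{hP}$. Then $\|y\|\le L$ and $\|x_m\|,\|x_n\|\le3cL$. Lemma 2.2(3) gives
$$\|x_n-y\|-\|x_m-y\|\le hc(hP)^{\beta-1}\le c\theta h^\beta.$$
Therefore
$$2\langle x_n-x_m,y\rangle=\|x_n\|^2-\|x_m\|^2-\big(\|x_n-y\|^2-\|x_m-y\|^2\big)\ge-\|x_m\|^2-CL\theta h^\beta.$$
Since $\|x_m\|^2/L\le C(hM_d)^{2\beta}(hP)^{-\beta}\le C\theta h^\beta$, we obtain (3.7).

Step 4. *Choice of $d+1$ displacements.* By regularity, there are $v_1,\dots,v_d\in\Gamma_{hP}$ with $|\det(v_1,\dots,v_d)|>\frac12V(h/P)$. By Cramer's rule, every element of $\Gamma_{h/P}$ is a linear combination of these vectors with coefficients in $[-2,2]$. (This is the barycentric spanner device of [11].)

Fix $k\in\{0,\dots,d\}$ and $l\in\{1,\dots,d\}$. Divide $[0,hM_k]$ at the points $ih$ and $m_i$. The $2M_k$ resulting increments of $\langle x_n,v_l\rangle$ satisfy (3.7), and their sum is at most $3c(hM_k)^\beta$. Hence
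$$\sum_{i<M_k}|\langle w_i,v_l\rangle|\le C(hM_k)^\beta+CM_k\theta h^\beta\le C(hM_k)^\beta.$$
Sum over $l$ and take the smallest term in $i$. We find $i_k<M_k$ such that

$$|\langle w_{i_k},v\rangle|\le Ch^\beta M_k^{\beta-1},\qquad\forall v\in\Gamma_{h/P}.\tag{3.8}$$

Step 5. *These displacements are almost orthogonal.* Let $0\le l<k\le d$ and $n\le hM_l$. Choose $y$ by (3.3) with $\rho=h/P$. Then $\|y-x_n\|\le c\theta h^\beta$, and $y/L\in\Gamma_{h/P}$ for $L=(4c+1)(hM_l)^\beta$. By (3.6) and (3.8),
$$|\langle w_{i_k},x_n\rangle|\le Ch^{2\beta}\big(M_l^\beta M_k^{\beta-1}+\theta\big)\le Ch^{2\beta}/\Lambda,$$
because $M_k^{1-\beta}\ge M_l^{1+\beta}\ge\Lambda M_l^\beta$. The vector $w_{i_l}$ is a difference of two such iterates, so
$$|\langle w_{i_k},w_{i_l}\rangle|\le C\varepsilon^3h^{2\beta}\qquad(l\ne k).$$
On the other hand, $\|w_{i_k}\|^2\ge\lambda^4\varepsilon^2h^{2\beta}/36$ by (3.6). For small $\varepsilon$, the Gram matrix of $w_{i_0},\dots,w_{i_d}$ is therefore strictly diagonally dominant. This gives $d+1$ linearly independent vectors in $\mathbb R^d$, a contradiction. □

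In the plane, for problems without solutions, the square root loss in (3.1) disappears.

**Theorem 3.3** *If $\dim H\le2$ and the MEP has no solution, then for all $N\ge0$,*
$$\delta_N\le\frac{20}{\lambda^2}\,\frac{\omega(0,N+1)}{N+1}.$$

*Proof* We first show that the steps lie in a half-plane; cf. [12]. Let $y_R=T_Rx_0$. If $y_R$ were bounded along a sequence $R\to\infty$, Lemma 2.2(4) would make a cluster point a solution. Thus $\|y_R\|\to\infty$. Let $e$ be a cluster point of $y_R/\|y_R\|$. For $v\in Au$, monotonicity gives
$$\langle v,y_R-u\rangle\le\tfrac1R\langle x_0-y_R,y_R-u\rangle\le\tfrac1{4R}\|x_0-u\|^2,$$
so $\langle v,e\rangle\le0$. In orthonormal coordinates with first axis $e$, we can therefore write $p_n:=u_n-x_n=(f_n,g_n)$ with $f_n\ge0$. In dimension one, put $g_n=0$.

Call an index *upward* if $g_n\ge0$ and *downward* otherwise. Suppose that $m+1,\dots,n$ are of one type and $m$ is of the other. We have
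$$\langle p_m-p_n,u_n-u_m\rangle\ge0,\qquad u_n-u_m=-\alpha_mp_m+\sum_{m<j<n}\lambda_jp_j+p_n.$$
The second coordinates contribute at most $-|g_n|\sum_{m<j\le n}\lambda_j|g_j|$ to this inner product. The first coordinates contribute at most $0$ if $f_m\le f_n$, and at most $f_m\sum_{m<j\le n}f_j$ otherwise. Thus

$$|g_n|\sum_{m<j\le n}\lambda_j|g_j|\le f_m\sum_{m<j\le n}f_j.\tag{3.9}$$

Let $\Delta$ be the diameter of $\{x_0,\dots,x_{N+1}\}$. For $\nu>0$, the set $J=\{n\le N:\nu\le\delta_n<2\nu\}$ is an interval of integers, and $\sum_J\lambda_jf_j\le\Delta$. Split $J$ into maximal strings of indices of one type. On the first string, $\sum\lambda_j|g_j|\le\Delta$.

Consider any other string, and let $m\in J$ be the index preceding it. If the string has an index with $|g_n|>f_n$, let $n$ be the last one. Then $|g_n|\ge\nu/\sqrt2$ and $f_m<2\nu$, so (3.9) gives
$$\sum_{m<j\le n}\lambda_j|g_j|\le\frac3\lambda\sum_{m<j\le n}\lambda_jf_j.$$
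At the remaining indices of the string, $|g_j|\le f_j$. Adding over all strings, we get
$$\lambda\nu\,\#J\le\sum_J\lambda_j(f_j+|g_j|)\le(2+3/\lambda)\Delta\le5\Delta/\lambda.$$

Since there is no solution, $\delta_N>0$. Taking $\nu=2^i\delta_N$ and summing over $i\ge0$ gives $N+1\le10\Delta/(\lambda^2\delta_N)$. Finally, $\Delta\le2\omega(0,N+1)$. □

## 4 Optimality of the exponents

In this section $r$ and $\{\alpha_n\}$ are arbitrary parameters as in Algorithm 1, fixed in advance, and $\varphi\equiv0$. The example in $\mathbb R^3$ is a sum of bifunctions of the following kind. Each acts as an affine map on one region and has a whole cone of solutions.

**Lemma 4.1** *Let $M$ be an invertible monotone linear map of $\mathbb R^3$, let $p\in\mathbb R^3$, and let $W$ be a compact convex set with $0\in W\subset\{v:\|v\|\le\eta\}$. There is a continuous bifunction $G$ on $\mathbb R^3$, satisfying (A1)–(A4), such that for all $x,y$:*

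1. $|G(x,y)|\le\eta\|y-x\|$;
2. $G(x,y)\ge\langle M(x-p),y-x\rangle$ *if $M(x-p)\in W$;*
3. $G(x,y)\ge-\max_{w\in W}\langle w,x-p\rangle$.

*Proof* For $v\in W$, let $\gamma(x,v)=\max_{w\in W}\langle w-v,x-p-M^{-1}v\rangle\ge0$, and define
$$G(x,y)=\max_{v\in W}\{\langle v,y-x\rangle-\gamma(x,v)\}.$$
This function is continuous, and it is convex and $\eta$-Lipschitz in $y$. A continuous variational inequality on a compact convex subset of $\mathbb R^3$ has a solution [13], so $\gamma(x,v)=0$ for some $v\in W$. Hence $G(x,x)=0$, and (1) follows.

For $v,v'\in W$,
$$\gamma(x,v)+\gamma(y,v')\ge\langle v-v',y-x\rangle+\langle v-v',M^{-1}(v-v')\rangle\ge\langle v-v',y-x\rangle,$$
which gives (A2). The choices $v=M(x-p)$ and $v=0$ give (2) and (3). □

**Theorem 4.2** *Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $g(t)/t$ nonincreasing and tending to $0$. Let $0<\psi_n\to0$. There is a continuous bifunction $F$ on $K=\mathbb R^3$, satisfying (A1)–(A4), such that for $x_0=0$:*

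1. $\|x_n\|=O(g(n))$;
2. $\sqrt n\,\delta_n>\max\{1,\psi_ng(\sqrt n)\}$ *for infinitely many $n$;*
3. *the problem is approximately solvable if $g(t)\le\sqrt t$ for all $t\ge1$.*

*Proof* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. We construct bifunctions $F_k$, points $p_k$, and numbers $1=a_0\ge a_1\ge\dots>0$, with $p_0=0$. The cones
$$Z_k=p_k+\{(s,z):|z|\le a_ks\}$$
will decrease, and $F_k(x,\cdot)\ge0$ will hold for $x\in Z_k$. Write $F^{(k)}=F_1+\dots+F_k$.

At stage $k$, take a large integer $n_k>n_{k-1}$ (with $n_0=0$), and set
$$N_k=2n_k,\qquad\mu=N_k^{-1/2},\qquad L=2^{-k}g(\sqrt{N_k}),\qquad R=\tfrac14a_{k-1}L,$$
$$p_k=p_{k-1}+(L,R),\qquad M(s,z)=\frac\mu r(s,iz),\qquad\eta_k=\frac{2\mu L}r.$$
As $n_k\to\infty$, we have $R\to\infty$ and $\eta_k\to0$.

*A reference sequence.* Run Algorithm 1 for the affine operator $x\mapsto M(x-p_k)$, starting from $y_0=p_{k-1}$. The proximal point of $y_n$ is $\hat y_n=p_k-(L\sigma_n,R\zeta_n)$, where
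$$\sigma_n=\frac1{1+\mu}\prod_{j<n}\Big(1-\frac{\lambda_j\mu}{1+\mu}\Big),\qquad\zeta_n=\frac1{1+i\mu}\prod_{j<n}\Big(1-\frac{\lambda_ji\mu}{1+i\mu}\Big).$$
Each factor of $\zeta_n$ has modulus between $(1+\mu^2)^{-1/2}$ and $1$. With $\tau=\mu(1+\sum_{j<n}\lambda_j)$, we have
$$|1-\zeta_n|\le\min(2,\tau),\qquad1-\sigma_n\ge1-e^{-\tau/2}\ge\tfrac14\min(2,\tau).$$
It follows that $\hat y_n\in Z_{k-1}$. Moreover,

$$\|\hat y_n-y_n\|\ge\mu R|\zeta_n|\ge\tfrac12\mu R\qquad(n<N_k).\tag{4.1}$$

The vectors $M(\hat y_n-p_k)$ have norm at most $\eta_k$ and negative first coordinate. We can therefore choose $a_k\in(0,a_{k-1}]$ so small that, for all $n<N_k$, they belong to
$$W=\{v=(s,z):\|v\|\le\eta_k,\ s\le-a_k\|v\|\}.$$
Let $F_k$ be the bifunction of Lemma 4.1 for $M$, $p_k$ and $W$. Then $Z_k\subset Z_{k-1}$, and Lemma 4.1(3) gives $F_k(x,\cdot)\ge0$ for $x\in Z_k$.

Since $\hat y_n\in Z_{k-1}$, we have $F_j(\hat y_n,\cdot)\ge0$ for $j<k$. By Lemma 4.1(2), $\hat y_n$ is thus also the proximal point of $y_n$ for $F^{(k)}$ when $n<N_k$.

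*The sequence starting at $0$.* Apply Lemma 2.2(1) for $F^{(k)}$ to the sequences starting at $0$ and at $p_{k-1}$. At some $n\in[n_k,N_k)$, their residual vectors differ by at most $\|p_{k-1}\|/\sqrt{\lambda n_k}$. For large $n_k$, this is less than $\mu R/4$. By (4.1) and Lemma 2.2(2), the sequence starting at $0$ then satisfies

$$\sqrt{n_k}\,\delta_{n_k}>\frac{a_{k-1}2^{-k}}{16\sqrt2}\,g(\sqrt{n_k})>\max\{1,\psi_{n_k}g(\sqrt{n_k})\},\tag{4.2}$$

where the second inequality also holds once $n_k$ is large.

*Passage to the limit.* Let $F=\sum_kF_k$. Since $\sum\eta_k<\infty$, this is a continuous bifunction satisfying (A1)–(A4). Let $T_r^{(k)}$ be the resolvent for $F^{(k)}$. Adding the inequalities that define $T_rx$ and $T_r^{(k)}x$, and using Lemma 4.1(1), we obtain

$$\|T_rx-T_r^{(k)}x\|\le r\sum_{j>k}\eta_j,\qquad\forall x\in\mathbb R^3.\tag{4.3}$$

Hence the $n$th iterates for $F$ and $F^{(k)}$ differ by at most $nr\sum_{j>k}\eta_j$. We choose the later $n_j$ so large that each strict inequality (4.2) persists for $F$. This proves (2).

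Let $\sqrt{N_k}\le n<\sqrt{N_{k+1}}$. Then $\|p_k\|\le2g(n)$. Since $T_r^{(k)}p_k=p_k$, (4.3) gives $\|Bp_k\|\le2g(n)/n$. Lemma 2.2(3) now yields $\|x_n\|\le6g(n)$, which proves (1).

Finally, $\|p_j-p_k\|\le2g(\sqrt{N_j})$ for $j>k$. If $g(t)\le\sqrt t$, Lemma 4.1(3) gives
$$F(p_k,y)\ge-\sum_{j>k}2\eta_j\,g(\sqrt{N_j})\ge-\frac4r\,2^{-k},\qquad\forall y\in\mathbb R^3.$$
This proves (3). □

In infinite dimension the slow rate can hold at every step. The first two examples below use the shift and sums of independent random variables, as in the analysis of the Krasnosel'skiĭ–Mann iteration in [14].

**Theorem 4.3** *In $\ell^2$ there are variational inequalities $F(x,y)=\langle Tx,y-x\rangle$, with $T$ continuous, affine and monotone, having each of the following properties for $x_0=0$ and some $c>0$:*

1. *the gap is finite and $\delta_n\ge c(n+1)^{-1/4}$ for all $n$;*
2. *given $\psi_n\in(0,1]$ with $\psi_n\to0$, the problem is approximately solvable and $\delta_n\ge c\psi_n(n+1)^{-1/4}$ for all $n$;*
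3. *given $\beta\in(0,1)$, we have $\|x_n\|=O(n^\beta)$ and $\delta_n\ge c(n+1)^{-(1-\beta)/2}$ for all $n$.*

*Proof* (1) Let $K=\{x\in\ell^2:0\le x(i)\le1,\ i\ge1\}$ and $(Tx)(i)=x(i)-x(i-1)$, with the convention $x(0)=1$. Since $\langle T0,y\rangle=-y(1)\ge-1$ on $K$, the origin is a $1$-solution. For $x\in K$, the point $u=(I+rT)^{-1}x$ satisfies
$$u(i)=\frac{x(i)+ru(i-1)}{1+r}.$$
It lies in $K$, and hence equals $T_rx$.

Take independent random variables $\xi_j,\chi_j$, where $\mathbb P(\xi_j=m)=r^m(1+r)^{-m-1}$ for $m\ge0$ and $\chi_j$ is Bernoulli with mean $\lambda_j$. Put $S_n=\xi_n+\sum_{j<n}\chi_j\xi_j$. Induction gives $u_n(i)=\mathbb P(S_n\ge i)$, so
$$(u_n-x_n)(i)=r\,\mathbb P(S_n=i-1).$$
The mean and variance of $S_n$ are $O(n+1)$. By Chebyshev's inequality, there is a constant $C$ such that, with probability at least $3/4$, $S_n$ belongs to a set of at most $C\sqrt{n+1}$ integers, all smaller than $C(n+1)$. The Cauchy–Schwarz inequality gives (1).

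(2) Truncate this example to its first $N_k$ coordinates, and replace the boundary value and the upper bound $1$ by $a_k=2^{1-k}$. The recursion is triangular, so the residual is at least $ca_k(n+1)^{-1/4}$ whenever $C(n+1)\le N_k$. Choose $N_k$ increasing so fast that $\psi_n\le a_{k+1}$ whenever $C(n+1)>N_k$.

The Hilbert direct sum of these problems has the required residuals. The point equal to $a_j(1,\dots,1)$ in the blocks $j\le k$, and to $0$ in the others, is an $\varepsilon$-solution with $\varepsilon=\sum_{j>k}a_j^2$.

(3) Take $K=L^2((0,1);\mathbb C)$, regarded as a real Hilbert space, and $(Tx)(t)=itx(t)-t^{1/2-\beta}$. Then
$$\|T_R0\|^2=\int_0^1\frac{R^2t^{1-2\beta}}{1+R^2t^2}\,dt=O(R^{2\beta}),$$
so $\|x_n\|=O(n^\beta)$ by Lemma 2.3. Step $n$ multiplies $(Tx_n)(t)$ by $1-\lambda_nirt/(1+irt)$. Hence
$$\delta_n^2\ge r^2\int_0^1(1+r^2t^2)^{-n-1}t^{1-2\beta}\,dt\ge c^2(n+1)^{\beta-1}.\qquad\square$$

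**Example 4.4** On $K=[1,\infty)$, let $F(x,y)=1-y/x$ for $x>1$, and $F(1,y)=1/y-1$. Conditions (A1), (A2) and (A4) are immediate, and (A3) follows from $1-y\le1/y-1$. The point $1$ is a $1$-solution. For $x_0\in K$, the proximal points are given by $u_n-r/u_n=x_n$. By Lemma 2.4, $\delta_n=r/u_n\ge c(n+1)^{-1/2}$ for some $c>0$.

## 5 Deduced results and some remarks

We can now answer the question of the introduction.

**Theorem 5.1** *Fix a real Hilbert space $H\ne\{0\}$, parameters as in Algorithm 1, and $p>0$. The series $\sum_n\|u_n-x_n\|^p$ converges for every MEP in $H$ with finite gap that satisfies Condition 1.1, and for every $x_0\in K$, if and only if:*

1. *$p>2$, when $\dim H\le2$;*
2. *$p\ge4$, when $3\le\dim H<\infty$;*
3. *$p>4$, when $\dim H=\infty$.*

*In cases (2) and (3), the ranges are the same for approximately solvable problems.*

*Proof* By Lemma 2.4, $\|x_n\|=O(\sqrt n)$. Theorems 3.1 and 3.2 give sufficiency in (3) and (2). In case (1), $\delta_n=O(n^{-1/2})$. This follows from Theorem 3.3 if there is no solution, and from Lemma 2.2(1),(2) if there is one.

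For necessity, place the examples in a closed subspace of $H$. Example 4.4 settles (1). For (2), use Theorem 4.2 with $g(t)=\sqrt t$ and $\psi_n=1/\log(n+2)$; then $n\delta_n^p\not\to0$ for every $p<4$. For (3), use Theorem 4.3(2) with $\psi_n=(\log(n+3))^{-1/4}$. The last two examples are approximately solvable. □

Theorem 3.2 applies to two standard classes of problems under a feasibility assumption alone.

**Theorem 5.2** *Let $K\subset\mathbb R^d$ be a closed convex cone, and let $T:K\to\mathbb R^d$ be continuous and monotone. Assume that some $z\in K$ satisfies $\langle Tz,y\rangle\ge0$ for all $y\in K$. With parameters as in Algorithm 1, let*
$$u_n=P_K(x_n-rTu_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n.$$
*Then $\sum_n\|u_n-x_n\|^4<\infty$.*

*Proof* This is Algorithm 1 for $F(x,y)=\langle Tx,y-x\rangle$, and $z$ is an $\varepsilon$-solution with $\varepsilon=\langle Tz,z\rangle$. □

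**Theorem 5.3** *Let $X$ and $Y$ be nonempty closed convex sets in finite-dimensional Euclidean spaces, and let $\mathcal L:X\times Y\to\mathbb R$ be continuous and convex-concave. Assume that $\sup_Y\mathcal L(\bar x,\cdot)<\infty$ and $\inf_X\mathcal L(\cdot,\bar y)>-\infty$ for some $(\bar x,\bar y)\in X\times Y$. Then the residuals of Algorithm 1 for*
$$F\big((x,y),(x',y')\big)=\mathcal L(x',y)-\mathcal L(x,y'),\qquad\varphi\equiv0,$$
*belong to $\ell^4$.*

*Proof* Condition 1.1 holds, and $(\bar x,\bar y)$ is an $\varepsilon$-solution with $\varepsilon=\sup_Y\mathcal L(\bar x,\cdot)-\inf_X\mathcal L(\cdot,\bar y)$. □

When $\mathcal L$ is a Lagrangian and $\alpha_n=0$, this is the proximal method of multipliers [15]. Neither a multiplier nor a zero duality gap is required.

**Remark 5.4** (1) Theorem 4.2 with $g(t)=t^\beta$ shows that the exponent $2/(1-\beta)$ in Theorem 3.2 cannot be lowered when $d\ge3$. Theorem 4.3(3) shows that finite dimension is needed.

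(2) In Theorem 4.2, $g$ may tend to infinity arbitrarily slowly, and still $\sum\delta_n^2=\infty$. Thus, already in $\mathbb R^3$, no bound $\|x_n\|=O(g(n))$ with $g(n)\to\infty$ can replace solvability in the square summability assertion of [1, Theorem 4.1].

(3) Section 3 uses only that $A$ is monotone with everywhere defined resolvents. It therefore applies to every firmly nonexpansive map $S$ of $H$, including the Douglas–Rachford operator. For instance, on $\mathbb R^d$, if $\|S^nx\|=O(n^\beta)$ with $0<\beta<1$, then $\sum_n\|S^{n+1}x-S^nx\|^{2/(1-\beta)}<\infty$.

(4) The proximal parameter is constant throughout. We make no claim for the variable parameters $r_n$ allowed in [1].

## References

1. Song, Y, Zhang, Q: Proximal algorithms for a class of mixed equilibrium problems. *Fixed Point Theory Appl.* **2012**, 166 (2012)
2. Megiddo, N: A monotone complementarity problem with feasible solutions but no complementary solutions. *Math. Program.* **12**, 131–132 (1977)
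3. Rockafellar, RT: Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14**, 877–898 (1976)
4. Brézis, H, Lions, P-L: Produits infinis de résolvantes. *Isr. J. Math.* **29**, 329–345 (1978)
5. Gu, G, Yang, J: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.* **30**, 1905–1921 (2020)
6. Pazy, A: Asymptotic behavior of contractions in Hilbert space. *Isr. J. Math.* **9**, 235–240 (1971)
7. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houst. J. Math.* **4**, 1–9 (1978)
8. Park, J, Ryu, EK: Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In: *Proceedings of the 40th International Conference on Machine Learning* (2023)
9. Plant, AT, Reich, S: The asymptotics of nonexpansive iterations. *J. Funct. Anal.* **54**, 308–319 (1983)
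10. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *J. Convex Anal.* **17**, 1113–1163 (2010)
11. Awerbuch, B, Kleinberg, R: Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **74**, 97–114 (2008)
12. Ryu, EK: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. *J. Fixed Point Theory Appl.* **20** (2018)
13. Hartman, P, Stampacchia, G: On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310 (1966)
14. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Isr. J. Math.* **199**, 757–772 (2014)
15. Rockafellar, RT: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* **1**, 97–116 (1976)
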